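# Mean-payoff Games with Voluntary Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incentive equilibria of Gupta et al., a leader commits to payments that depend on her followers' behaviour, and she need not act rationally afterwards. We study mean-payoff games in which nobody can make conditional commitments and everybody must be rational after every history. Any player may instead make unconditional payments, either once or irrevocably in every future round. Budgets are unlimited, money may be burnt, and payoffs are long-run averages of expected income.

We determine the subgame-perfect payoffs of these games. In every finite turn-based stochastic game, exact subgame-perfect equilibria exist, and their payoffs form a simplex. For any number of players, computing this simplex is polynomial-time equivalent to solving two-player zero-sum games of the same kind. In every finite concurrent stochastic game, the limits of subgame-perfect $\varepsilon$-equilibrium payoffs also form a non-empty simplex, which can be computed exactly. Without payments, exact subgame-perfect equilibria need not exist, and constrained existence of randomised equilibria is undecidable.

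## 1 Introduction

In a multi-player mean-payoff game, the players move a token through a finite graph forever, and each tries to maximise his average reward. Gupta, Deepak, Padarthi, Schewe and Trivedi [1] allow one player, the leader, to share her rewards with the others. Her payments make more plays stable, and they make it rational for the followers to punish a deviator.

The leader herself is exempt from this requirement. After a deviation she may have to pay the punishers more than the largest reward in the game, forever. We ask which outcomes incentives can sustain when the payer must be rational too.

We give all players the same instrument, a *pledge*. A pledge transfers money either in the current round or in every round from now on. It cannot be made conditional on anything. A player therefore pays only when paying serves him at that moment.

**Example 1.** The following game is a variant of one by Solan and Vieille [7]. Two players alternate, and each may pass or stop. Passing gives rewards $(2,0)$. If Player 1 stops, the rewards are $(1,4)$ forever. If Player 2 stops, they are $(0,3)$ forever.

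Without payments there is no subgame-perfect equilibrium. Player 2 can secure $3$, so in an equilibrium every subgame would stop almost surely. Player 1 can secure $1$ on his turn, so from his turns he would almost surely be the one who stops. Then Player 2 always passes, and Player 1 gains by passing forever.

With pledges, the subgame-perfect payoffs from Player 1's turn are exactly the vectors $u\ge(1,3)$ with $u_1+u_2\le5$. ∎

**Example 2.** Our algorithm separates the two opening examples of [1]. In the first, the leader's payoff of $8$ depends on commitment: the only subgame-perfect payoff with pledges gives her $0$. In the token ring, the subgame-perfect payoffs are the vectors $u\ge(\frac13,\frac13,0,0,0)$ with sum at most $2$. They include the incentive equilibrium payoff $(\frac23,\frac13,\frac13,\frac13,\frac13)$. ∎

***Related Work.*** Computing optimal incentives is studied in [1] for pure strategies on deterministic graphs. The decision problem is reported there to be NP-complete, and it reduces to zero-sum games when the number of players is fixed.

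Without payments, constrained existence of pure subgame-perfect equilibria is NP-complete [3]. With randomised strategies it is undecidable for Nash equilibria [2], and the reduction extends to subgame perfection [4, §10.1.2]. An approximate version for Nash equilibria is decidable in stopping games [5]. Yin [6] proves that Nash $\varepsilon$-equilibria exist in very general stochastic games, without rationality after deviations.

The closest work is by Goldlücke and Kranz [8], who study *discounted* stochastic games with voluntary transfers and money burning. The simplex shape of the payoff set, punishment by fines, and the elimination of unenforceable behaviour all appear there. Discounting makes it enough to check one-step deviations. This principle fails for mean payoffs, where a player can gain by deviating forever, as in Example 1.

We also use the edge elimination idea of Grädel and Ummels [9], self-generation in the sense of Abreu, Pearce and Stacchetti [17], the varying discount rates of Mertens and Neyman [10], and the budget-balancing device of d'Aspremont and Gérard-Varet [11].

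***Contributions.*** For games with pledges, as defined in Section 2, we prove two results.

- For turn-based stochastic games, we find all exact subgame-perfect payoffs, including those of randomised strategies with unbounded memory. Pure strategies with small memory attain them all. The algorithm solves polynomially many zero-sum games, even when the number of players is part of the input (Theorem 1).
- For concurrent stochastic games, we find all limits of subgame-perfect $\varepsilon$-equilibrium payoffs. Whether one of them satisfies given linear constraints is decidable in polynomial space, with no approximation gap (Theorem 2).

***Organisation.*** Section 2 defines the model. Section 3 treats turn-based games, and Section 4 treats concurrent games. Section 5 discusses the assumptions.

## 2 Equilibria with pledges

**Definition 1 (Game).** A game has players $P=\{1,\dots,n\}$ with $n\ge2$, a finite set $S$ of states, and finite non-empty action sets $A_p(s)$. A joint action $a\in A(s)=\prod_pA_p(s)$ gives rewards $r_p(s,a)$ and leads to $s'$ with probability $Q(s'\mid s,a)$. These numbers are rational and listed explicitly.

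The game is *turn-based* if every state has an *owner* and all other players have only one action there.

The arenas of [1] are the turn-based games with deterministic transitions. After a common rescaling, we assume that rewards lie in $[0,1]$.

We write $Qg(s,a)=\sum_{s'}Q(s'\mid s,a)g(s')$. Functions of joint actions are extended to profiles $x$ of independent mixed actions by taking expectations. A bar denotes the sum over all players, and $\bar r$ is called the *welfare*.

**Definition 2 (Pledges).** Each round has a payment phase followed by an action phase. In the payment phase, the players simultaneously announce non-negative payments, to other players or to nobody (*burning*). A *one-off* payment is made in this round. A *standing* payment is made in this round and all later rounds.

The *balance* $b_p$ is the net amount per round that $p$ receives from all standing payments announced so far. His *income* in a round is $r_p+b_p+o_p$, where $o_p$ is his net one-off receipt.

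All announcements, actions and states are public. A strategy assigns a finitely supported distribution over choices to each history. Histories may end before either phase.

For a profile $\sigma$ and a history $h$, consider the expected average income of $p$ over the first $N$ rounds when $\sigma$ is played after $h$. Let $\rho_p^-(\sigma\mid h)$ and $\rho_p^+(\sigma\mid h)$ be its lower and upper limits as $N\to\infty$.

**Definition 3 (Subgame perfection).** A profile $\sigma$ is an $\varepsilon$-SPE if
$$\rho_p^+(\sigma'_p,\sigma_{-p}\mid h)\le\rho_p^-(\sigma\mid h)+\varepsilon$$
for all histories $h$, players $p$ and strategies $\sigma'_p$. An SPE is a $0$-SPE. Let $E_\varepsilon(s)$ be the set of payoffs $\rho^-$ of $\varepsilon$-SPEs from $s$, and let
$$E(s)=\bigcap_{\varepsilon>0}\operatorname{cl}E_\varepsilon(s).$$

In an SPE the two limits agree, and we write $\rho$.

A *pair* $(L,W)$ consists of functions $L:S\to\mathbb R^n$ and $W:S\to\mathbb R$ with $\bar L\le W$. It defines the non-empty, possibly degenerate, simplices
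$$\Delta(s)=\{u\in\mathbb R^n: u\ge L(s),\ \bar u\le W(s)\}.$$

We prescribe payments by net vectors $\xi$ with $\bar\xi\le0$. Such a vector is implemented in a fixed way, in which only players with $\xi_p<0$ pay and only players with $\xi_p>0$ receive. A player *defaults* if his announcement differs from the prescribed one. A lone defaulter's net receipt is at most $\max(\xi_p,0)$.

We use three standard facts.

- **(F1)** In finite turn-based zero-sum stochastic mean-payoff games, both sides have positional strategies that are optimal from every state [12]. The value $v(s)$ is the maximum or minimum of $Qv(s,a)$, according to the owner, and these strategies attain it.
- **(F2)** If $g$ is the optimal mean reward of a finite Markov decision process, then some $\varphi$ satisfies $Qg\le g$ and $r+Q\varphi\le g+\varphi$ for all actions. For a Markov chain, both can be taken as equalities [13, Chs. 8–9].
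- **(F3)** In such a process, every stationary distribution on state-action pairs is a convex combination of the stationary distributions of recurrent classes of positional strategies [13].

## 3 Existence and construction in turn-based games

A *restriction* $F$ selects a non-empty set $F(s)\subseteq A(s)$ at each state. Let $L^F_p$ be the value of the zero-sum game in which $p$ maximises his mean reward against all other players, and everybody is restricted to $F$. Let $W^F$ be the largest mean welfare attainable within $F$.

An action $a\in F(s)$ at a state owned by $q$ is *affordable* if
$$Q\Big(W^F-\sum_{p\ne q}L^F_p\Big)(s,a)\ \ge\ L^F_q(s).\tag{1}$$
The left side is the most that $q$ can be offered for playing $a$ when everybody else must receive his own value.

**Algorithm.** Start with all actions. Delete the unaffordable actions, recompute the values, and repeat until nothing changes. Return the final restriction $F^*$ and $(L,W)=(L^{F^*},W^{F^*})$.

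**Theorem 1.** *In every turn-based game with pledges, the algorithm returns a pair $(L,W)$ with $E_0(s)=\Delta(s)\neq\emptyset$ for all $s$. Every point of $\Delta(s)$ is the payoff of a pure SPE with $O(n)$ memory states.*

The next three lemmas prove the theorem.

### 3.1 Eliminating unaffordable actions

**Lemma 1.** *The algorithm never deletes all actions at a state, and $\bar L\le W$. Every deleted action $a$ at a state $s$ owned by $q$ satisfies $QL_q(s,a)<L_q(s)$.*

*Proof.* Fix a restriction $F$, and let every player use his own optimal positional strategy. Each $p$ obtains at least $L^F_p$, so $\bar L^F\le W^F$.

It follows that every action with $QL^F_q(s,a)=L^F_q(s)$ is affordable. By (F1), each player's optimal strategy survives the deletion. His opponents only lose options, so $L^F$ never decreases during the algorithm. Clearly $W^F$ never increases.

If $a$ was deleted from $F$, then
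$$QL_q(s,a)\le Q\Big(W-\sum_{p\ne q}L_p\Big)(s,a)\le Q\Big(W^F-\sum_{p\ne q}L^F_p\Big)(s,a)<L^F_q(s)\le L_q(s).\qquad∎$$

**Lemma 2.** *After every history, an SPE uses only actions in $F^*$. Moreover, $E_0(s)\subseteq\Delta(s)$.*

*Proof.* Suppose an SPE uses only actions in $F$ after every history. This is true of the initial restriction. At any history with state $s$ and balance $b$, we have
$$\rho_p\ge b_p+L^F_p(s),\qquad \bar\rho\le\bar b+W^F(s).\tag{2}$$
The first inequality holds because $p$ can stop announcing payments and play optimally within $F$. The second holds because payments create no money.

Now let the owner $q$ play $a$ with positive probability. His payoff equals his expected continuation payoff after $a$, since otherwise he could improve it. By (2) at the successors, this is at most $b_q$ plus the left side of (1). By (2) at the current history, it is at least $b_q+L^F_q(s)$. Thus $a$ is affordable.

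Induction gives the first claim, and (2) for $F^*$ gives the second. ∎

### 3.2 Construction of equilibria

Standing payments will give each player his promised share. One-off payments and fines will prevent gains from deviating infinitely often.

**Lemma 3.** *Every $u^0\in\Delta(s_0)$ is the payoff of a pure SPE from $s_0$ with $O(n)$ memory states.*

*Proof.* **Cooperation.** Let $\alpha$ be a positional strategy that maximises welfare within $F^*$. By (F2), there is a function $\psi$ such that, under $\alpha$,
$$QW=W,\qquad \bar r+Q\psi=W+\psi.\tag{3}$$
Let $V^q(s)$ be the vertex of $\Delta(s)$ obtained from $L(s)$ by giving the whole surplus $W(s)-\bar L(s)$ to $q$. If $q$ owns $s$ and $a\in F^*(s)$, then
$$QV^q(s,a)\ge L(s).\tag{4}$$
In coordinate $q$ this is affordability. In the other coordinates it follows from (F1). Put $y(s)=QV^q(s,\alpha(s))$. Then $y\ge L$ and $\bar y=W$.

**Punishment.** Let $\beta^p$ combine optimal positional strategies of both sides in the zero-sum game for $p$ within $F^*$. Then $QL_p(s,\beta^p(s))=L_p(s)$.

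There is a function $\varphi_p$ such that
$$QL_p(s,a)\le L_p(s),\qquad r_p(s,a)+Q\varphi_p(s,a)\le L_p(s)+\varphi_p(s)\tag{5}$$
holds for $a=\beta^p(s)$ at the other players' states, and for every $a\in A(s)$ at the states of $p$. Indeed, (F2) gives this for actions in $F^*$. By the strict inequality in Lemma 1, adding a large multiple of $L_p$ to $\varphi_p$ covers the deleted actions too.

**The profile.** A round starts with a state $s$, a *promise* $u\in\Delta(s)$, and a flag. Initially $u=u^0$ and the flag is down. The constant $K$ is chosen below.

1. The prescribed new standing payments have net vector $u-y(s)$.
2. If the flag is up, every player burns $K$ once. If it is down, the one-off payments are
$$o_p=y_p(s)-r_p(s,\alpha(s))+\frac{\bar r(s,\alpha(s))-W(s)}n .$$
These sum to zero.
3. If nobody defaults, the prescribed action is $\alpha(s)$. Otherwise the least-indexed defaulter $p$ is the *offender*, and the prescribed action is $\beta^p(s)$.
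4. At the successor $s'$, the promise becomes $V^q(s')$ if the owner $q$ of $s$ played as prescribed and is not the offender. Otherwise it becomes $L(s')$. The flag is up exactly if somebody defaulted or played a different action in this round.

This uses $O(n)$ memory states.

**Deviations from the start of a round.** Let only $p$ deviate. Write $b'_p$ for his balance after the payment phase. Put $z=y_p(s)$ if he pays as prescribed, and $z=L_p(s)$ if he defaults. If $u'$ is the next promise, then
$$b'_p+z\le b_p+u_p,\qquad \mathbb E\,u'_p\le z.\tag{6}$$

The first relation is an equality if he pays. If he defaults, it follows from $b'_p\le b_p+\max(u_p-y_p(s),0)$, because both $u_p$ and $y_p(s)$ are at least $L_p(s)$. The second relation is an equality if he complies throughout the round. Otherwise $u'_p=L_p(s')$, and (5) applies.

Let $e$ be the value of $b_p+u_p$ at the start of the subgame. By (6), $\mathbb E(b'_p+z)\le e$ in every round.

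The rest of his income is $d=r_p+o_p-z$. Define a potential $\Psi=\psi(s)/n$ when the flag is down, and $\Psi=\varphi_p(s)-C$ when it is up. We claim that $\mathbb E(d+\Psi')\le\Psi$, where $\Psi'$ is the next potential. There are four cases.

- *The flag is down and $p$ complies.* Equality holds by (3).
- *The flag is down and $p$ does not comply.* Here $d$ is bounded above independently of $C$ and $K$, and the flag goes up. Choose $C$ large enough.
- *The flag is up and $p$ defaults.* Then $o_p\le0$ and the flag stays up, so (5) applies.
- *The flag is up and $p$ pays.* Then $o_p=-K$. Choose $K$ large enough, given $C$.

Hence the expected total income of $p$ over $N$ rounds is at most $Ne+O(1)$. If he complies, (6) holds with equality, and so does the potential inequality after the first round. He then receives $Ne+O(1)$.

**Deviations from an action phase.** Only the owner $q$ has a choice. By the preceding analysis, the prescribed action gives him at least $b_q+L_q(s)$. This follows from (4), or from $QL_q(s,\beta^q(s))=L_q(s)$ if he is the offender. Any other action gives him at most $b_q+L_q(s)$, by (5). ∎

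### 3.3 Complexity

**Corollary 1.** *For turn-based games with pledges and any number of players, computing $E_0(s)$ is polynomial-time Turing equivalent to computing the values of two-player zero-sum turn-based stochastic mean-payoff games. The same equivalence holds between the deterministic versions of the two problems. Deciding whether some SPE payoff satisfies given rational linear inequalities is in $\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* There are at most $\sum_s|A(s)|$ iterations. Each solves $n$ zero-sum games and one Markov decision process. Optimal positional strategies certify all these values, and linear programming checks both the certificates and the constraints.

Conversely, take two players with $r_2=1-r_1$, and let $v$ be the value for Player 1. Then (2) and non-emptiness give $E_0(s)=\{(v(s),1-v(s))\}$. ∎

In particular, the best subgame-perfect payoff of a leader $l$ is $W(s)-\sum_{p\ne l}L_p(s)$. On deterministic arenas with rewards in $\{0,1\}$, it can be computed in polynomial time by [14].

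## 4 Existence and construction in concurrent games

With simultaneous moves, even zero-sum games can lack optimal strategies. We therefore consider the limit set $E(s)$.

**Theorem 2.** *For every game with pledges there is a pair $(L,W)$ such that $E(s)=\Delta(s)\ne\emptyset$ for all $s$. Its entries are real algebraic numbers that can be computed exactly. Deciding whether some point of $E(s)$ satisfies given rational linear inequalities is in PSPACE.*

The proof identifies a first-order condition on pairs, called stability. We show that stable pairs yield equilibria (Lemma 5), that a stable pair exists (Lemma 7), and that equilibria yield a stable pair (Lemma 8).

### 4.1 Stable pairs

Fix a pair $(L,W)$. A *continuation* at $s$ is a table of vectors $u(a,s')\in\Delta(s')$. Any table of vectors defines a one-shot game by taking expectations over $s'$. Given a mixed profile $x$, the *loss* of an action $a_p$ is
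$$\ell_p(a_p)=\max_{a'_p}u_p(a'_p,x_{-p})-u_p(a_p,x_{-p}).$$

For $\delta>0$ we use two notions.

- $X_\delta(s)$ is the set of profiles $x$ for which some continuation gives every player an *expected* loss of at most $\delta$.
- A *$\delta$-move* at $s$ is a profile $x$ with a continuation $u$ such that *every* action in the support of $x$ has loss at most $\delta$. Its *cost* is $c=\mathbb E_x[W(s')-\bar u(a,s')]\ge0$.

Both sets are compact and semi-algebraic. They are non-empty by Nash's theorem.

For $\lambda\in(0,1)$, let $v^p_{\delta,\lambda}$ be the unique solution of
$$v(s)=\min_{x\in X_\delta(s)}\max_{a_p}\big[\lambda r_p+(1-\lambda)Qv\big](s,a_p,x_{-p}).\tag{7}$$
It is bounded and semi-algebraic in $\lambda$, so it has a limit $v^p_\delta$ as $\lambda\to0$. The following is the Mertens–Neyman theorem [10] in the form we need. The appendix gives the proof.

**Lemma 4.** *Let $\gamma>0$, and consider play without payments.*

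*(a) Suppose that in every round the others play $x_{-p}$ for some $x\in X_\delta(s)$ known to $p$. From $s$, player $p$ can make the expected lower limit of his average reward at least $v^p_\delta(s)-\gamma$.*

*(b) There is a history-dependent rule for choosing $x\in X_\delta(s)$ with the following property. After every history ending in $s$, and whatever $p$ does, the expected upper limit of his average reward is at most $v^p_\delta(s)+\gamma$.*

**Definition 4 (Stability).** A pair is *stable* if the following hold for every $\delta>0$.

- **(S1)** $v^p_\delta\le L_p$ for all $p$.
- **(S2)** There are $\delta$-moves $(x(s),u^s)$ with costs $c(s)$, and functions $w,\psi:S\to\mathbb R$, such that under these moves
$$|w-W|\le\delta,\qquad w\le Qw-c,\qquad w+\psi\le\bar r+Q\psi.$$

Condition (S1) says that nearly rational behaviour can hold each player to his lower bound. Condition (S2) says that a stationary plan can finance almost the whole total $W$.

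### 4.2 From stable pairs to equilibria

**Lemma 5.** *If $(L,W)$ is stable, then $\Delta(s)\subseteq E(s)$ for all $s$.*

*Proof.* Fix $u^0\in\Delta(s_0)$ and a small $\delta$, and write $v^p=v^p_\delta$. We construct an $O(\delta)$-SPE with payoff $u^0-\delta\mathbf 1$.

**Cooperation.** Take the moves of (S2) and modify each table $u^s$ in two steps. First add $w(s')-W(s')$ to coordinate 1. Supported actions now have loss at most $3\delta$. Then, using these new losses, transfer $\min(\ell_p(a_p),3\delta)$ to each $p$ from the next player in cyclic order.

This transfer makes all supported actions of $p$ optimal. It does not affect the payer's incentives, because it does not depend on his action.

Call the resulting table $\hat u^s$. The profile $x(s)$ is an exact Nash equilibrium for it, and its entries at $s'$ have sum at most $w(s')$. Its expected payoff $y(s)$ satisfies
$$\bar y=Qw-c\ge w.$$
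By (S1), and by (7) with $\lambda\to0$ applied to $x(s)\in X_\delta(s)$,
$$\hat u^s_p(a,s')\ge v^p(s')-O(\delta),\qquad y_p(s)\ge v^p(s)-O(\delta).\tag{8}$$

**Punishment.** To punish $p$, use the rule of Lemma 4(b) with $\gamma=\delta$. Let $U(h)$ be the supremum of the expected upper limit of his average reward against this rule after $h$. If $h$ ends in $s$, the rule selects $x$, and $h'$ denotes the next history, then
$$v^p(s)\le U(h)\le v^p(s)+\delta,\qquad U(h)=\max_{a_p}\mathbb E_{a_p,x_{-p}}U(h').$$

Against the rule, $U$ is a bounded supermartingale under any behaviour of $p$. It dominates the conditional expectation of the upper limit of his average reward. By Lévy's theorem, almost surely,
$$\limsup_N\frac1N\sum_{t<N}r_p(s_t,a_t)\le\lim_tU(h_t).\tag{9}$$

Let the continuation $u$ witness $x\in X_\delta(s)$. Define
$$z(a,s')=U(h')+\theta(a_p)\big(u_p(a,s')-v^p(s')\big),$$
where $\theta(a_p)\in[0,1]$ is maximal subject to $z(a_p,x_{-p})\le U(h)$. Then $U(h')\le z\le u_p+\delta$. Moreover, $z(a_p,x_{-p})$ lies between
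$$\min\{U(h),u_p(a_p,x_{-p})\}\quad\text{and}\quad\min\{U(h),u_p(a_p,x_{-p})+\delta\}.$$
Thus $x_p$ has expected loss at most $2\delta$ for the table $z$.

By (8), there is a constant $K\ge2$, independent of $\delta$, such that $U$ exceeds neither $y_p$ nor any cooperative promise $\hat u_p$ at the same state by more than $K\delta$. Put $\kappa=(K+1)\delta$.

After a punishment round, we promise $u_q(a,s')$ to each $q\ne p$, and $z(a,s')-\kappa$ to $p$. These promises sum to at most $W(s')+\delta-\kappa\le w(s')$. The amount $\kappa$ is a fee for returning to cooperation.

**The profile.** The initial promise is $u^0-\delta\mathbf1$. At a state $s$ with promise $u$, the prescribed standing payments are $u-y(s)$. Their sum is non-positive.

If nobody defaults, the round is *cooperative*: the players use $x(s)$, and the next promise is $\hat u^s(a,s')$. Otherwise the least-indexed defaulter is punished. His punishment continues if he was punished in the preceding round, and starts afresh if he was not.

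One-off payments are prescribed only in the round after a cooperative round $(s,a)$. They are
$$o_p=y_p(s)-r_p(s,a)+D'-D,\qquad D'=\min\Big\{0,\ D+\frac{\bar r(s,a)-\bar y(s)}n\Big\}.$$
Here $D\le0$ is a ledger, which starts at $0$ in each run of cooperative rounds and is updated to $D'$. These payments are bounded, and $\bar o\le0$.

**Compliance.** Start at the beginning of a round, with balance $b$ and promise $u$. If everybody complies, the balance after payment plus $y(s_t)$ is a martingale with mean $b+u$.

By (S2), the average of $\bar r-\bar y$ converges almost surely to a non-negative limit. Hence $D_t/t\to0$. The remaining income $r_p+o_p-y_p$ telescopes to $D_t+O(1)$. By bounded convergence, the payoff is exactly $b+u$.

**Deviation.** Let only $p$ deviate from the same history. Put $\zeta_t=y_p(s_t)$ in cooperative rounds and $\zeta_t=U(h_t)$ in punishment rounds. Let $e_t$ be his balance after payment plus $\zeta_t$. Every promise is at least $v^p-O(\delta)$, so (8) gives $e_0\le b_p+u_p+O(\delta)$.

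Write $b'$ for his balance at the end of round $t$.

- Suppose round $t$ is cooperative. The next promise $\hat u_p$ has expectation at most $\zeta_t$. If he then pays, $e_{t+1}=b'+\hat u_p$. If he defaults,
$$e_{t+1}\le b'+\max(\hat u_p-y_p,0)+U\le b'+\hat u_p+K\delta.$$
- Suppose he is punished in round $t$. Then $z$ has expectation at most $\zeta_t$. If he then pays, $e_{t+1}=b'+z-\kappa$. If he defaults,
$$e_{t+1}\le b'+\max(z-\kappa-y_p,0)+U\le b'+z.$$

Let $J_t$ count his returns to cooperation up to round $t$. He leaves cooperation at most $J_t+1$ times, so
$$\mathbb Ee_t\le b_p+u_p+O(\delta)-\delta\,\mathbb EJ_t.$$

His remaining income $d_t=r_p+o_p-\zeta_t$ is bounded above. If $\mathbb EJ_t\to\infty$, his payoff is therefore $-\infty$.

Otherwise, the play almost surely ends in permanent cooperation or permanent punishment. In the first case, the sums of $d_t$ telescope and are bounded above, because $D\le0$. In the second case, eventually $o_p\le0$, and (9) applies. In both cases the average of $d_t$ has upper limit at most $0$. The reverse Fatou lemma gives $\rho_p^+\le b_p+u_p+O(\delta)$.

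Finally, at every action phase, each player's expected loss for the next promises is at most $2\delta$. So deviations starting there also gain only $O(\delta)$. ∎

### 4.3 Obtaining stable pairs

The main difficulty is to extract the stationary plan in (S2) from history-dependent play. We first show that a failure of (S2) has a finite witness.

**Lemma 6.** *Suppose (S2) fails for some $\delta$. Then there are a function $G:S\to[0,\infty)$ with non-empty zero set $T$, a function $\psi$, and constants $M\ge0$ and $\eta>0$ with the following property. Every $\delta$-move at a state $s\in T$, with profile $x$ and cost $c$, satisfies*
$$Q(W+G)(s,x)-c\le W(s),\tag{10}$$
$$\bar r(s,x)+Q\psi(s,x)-\psi(s)-Mc\le W(s)-\eta.\tag{11}$$

*Proof.* A *good class* is a recurrent class under some choice of zero-cost $\delta$-moves, such that $W$ is constant on it and its mean welfare is at least this constant. A state is *good* if it lies in a good class.

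Let $\Phi w(s)$ be the maximum of $Qw(s,x)-c$ over all $\delta$-moves at $s$. For $\lambda>0$, let $w_\lambda$ be the least solution in $[W-\delta,W]$ of
$$w(s)=\begin{cases}W(s)&\text{if $s$ is good,}\\ \max\{W(s)-\delta,\ \min\{W(s),\Phi w(s)-\lambda\}\}&\text{otherwise.}\end{cases}$$
It exists by monotonicity. As $\lambda$ decreases to $0$, it increases to a function $w_0$. By continuity, $w_0$ solves the same equation with $\lambda=0$.

Suppose that $w_0>W-\delta$ everywhere. For small $\lambda$, the function $w=w_\lambda$ then satisfies $w\le\Phi w-\lambda$ at every state that is not good. Choose a maximising move at those states. Cover the good states by good classes $C_1,\dots,C_k$, and give each good state the move of the first class that contains it.

Under these moves $w\le Qw-c$, with strict inequality at states that are not good. Hence all recurrent states are good. Consider a recurrent class, and let $i$ be the least index used on it. Successors of its states with index $i$ lie in $C_i$, so they also have index $i$. The class is therefore $C_i$, with the moves of $C_i$.

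Thus the mean welfare is at least $w$ on all recurrent classes. Since $w\le Qw$, it is at least $w$ everywhere. Now (F2) supplies the remaining function in (S2), a contradiction.

Consequently $G=w_0-W+\delta$ has a non-empty zero set $T$, which contains no good state. On $T$ we have $\Phi w_0\le W-\delta$, and this is (10).

For (11), take the convex hull of the vectors
$$\big(Q(\cdot\mid s,x)-\mathbf 1_s,\ c,\ \bar r(s,x)-W(s)\big)$$
over all $\delta$-moves at states $s\in T$. Suppose it contains $(0,0,\mu)$ with $\mu\ge0$. This point is a finite convex combination, so it describes a stationary distribution on finitely many zero-cost moves. By (F3), some recurrent class inside $T$ has non-negative mean $\bar r-W$. By (10), $QW\le W$ on this class, so $W$ is constant there. The class is good, which is impossible.

The hull is compact, so it can be strictly separated from this ray. The separating functional is negative on the hull and has a non-negative last coefficient. A small perturbation makes that coefficient positive, and we scale it to $1$. This gives (11). We may take $M\ge0$ because $c\ge0$. ∎

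**Lemma 7.** *A stable pair exists.*

*Proof.* By Fink's theorem [15], for each $\lambda\in(0,1)$ there are profiles $x_\lambda(s)$ and vectors $f_\lambda(s)\in[0,1]^n$ such that $x_\lambda(s)$ is a Nash equilibrium of the one-shot game $\lambda r+(1-\lambda)Qf_\lambda$, with payoff $f_\lambda(s)$. Choose a sequence $\lambda\to0$ along which $f_\lambda$ converges. Call the limit $L$, and put $W=\bar L$.

Fix $\delta$. For small $\lambda$ in this sequence, $x_\lambda(s)$ with the continuation $L(s')$ is a zero-cost $\delta$-move. Monotonicity of (7) gives $v^p_{\delta,\lambda}\le f_{\lambda,p}$, which proves (S1).

Suppose (S2) fails, and apply Lemma 6. Put $\lambda'=\lambda/(1-\lambda)$. The function
$$k=W+G-\bar f_\lambda+\lambda'\psi$$
converges to $G$. For small $\lambda$, it therefore attains its minimum at some $s\in T$. Under $x_\lambda$ we have $\bar f_\lambda-Q\bar f_\lambda=\lambda'(\bar r-\bar f_\lambda)$. At $s$, inequalities (10) and (11) give
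$$0\le Qk-k\le\lambda'(\bar r-\bar f_\lambda+Q\psi-\psi)\le\lambda'(-\eta+o(1))<0,$$
a contradiction. ∎

By Lemmas 5 and 7, every $E(s)$ is non-empty. It is also compact, since payoffs in $E_\varepsilon(s)$ have coordinates at least $-\varepsilon$ and sum at most $n$.

**Lemma 8.** *The pair given by $L_p(s)=\min_{u\in E(s)}u_p$ and $W(s)=\max_{u\in E(s)}\bar u$ is stable.*

*Proof.* Fix $\delta$, and consider $\varepsilon$-SPEs as $\varepsilon\to0$. All $o(1)$ terms refer to this limit and are uniform over histories and horizons. By compactness, every point of $E_\varepsilon(s)$ lies within $o(1)$ of $E(s)\subseteq\Delta(s)$.

Evaluate expected average incomes along a fixed free ultrafilter on the horizons. This evaluation lies between $\rho^-$ and $\rho^+$, and it is linear over finite lotteries. Let $\rho(h)$ be the resulting equilibrium payoff after $h$.

If $h$ starts a round at $s$ with balance $b$, then the continuation is an $\varepsilon$-SPE from $s$ with payoffs shifted by $b$. Hence $u(h)=\rho(h)-b$ lies within $o(1)$ of $\Delta(s)$.

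**Condition (S1).** At every action phase, each player has expected loss at most $\varepsilon$ for the table of successor values $u(h')$. Projecting this table onto the simplices shows that the profile lies in $X_\delta(s)$ once $\varepsilon$ is small. A player can announce no payments and use Lemma 4(a). His equilibrium payoff is therefore at least $v^p_\delta(s)-\varepsilon$. This gives (S1).

**The total loss is small.** Let $B_p(h)$ be the supremum of the payoffs of $p$ over his deviations after $h$. Then $R_p=B_p-\rho_p$ lies in $[0,\varepsilon]$. At an action phase with profile $x$, define
$$\ell^*_p(a_p)=B_p(h)-\mathbb E_{a_p,x_{-p}}B_p(h')\ge0.$$
There we have $R_p(h)=\mathbb E_x\ell^*_p+\mathbb E_xR_p(h')$. At a payment phase, $R_p$ is at least its expected next value. Summing shows that the expected total of $\ell^*_p$ over the entire play is at most $\varepsilon$.

**Condition (S2).** Suppose it fails, and apply Lemma 6. Let $s_0$ maximise $W$ on $T$, and put $w^*=W(s_0)$. Take $\varepsilon$-SPEs from $s_0$ with total payoff $w^*+o(1)$.

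Let $h_t$ be the history at the start of round $t$, and put
$$w_t=\bar u(h_t),\qquad g_t=W(s_t)-w_t.$$
These quantities are bounded, $g_t\ge-o(1)$, and $g_0=o(1)$. The total payoff is a martingale, and $\bar b$ never increases. Hence $w_t$ is a submartingale.

Put $\theta=\delta/4$, and let $\tau$ be the first $t$ with $s_t\notin T$ or $g_t>\theta$. We turn each action phase before $\tau$ into a $\delta$-move, in two steps.

First, condition each player's mixed action on $\ell^*_p\le\theta$. This changes the profile by at most $\pi_t=\sum_p\mathbb E_x\ell_p^*/\theta$ in total variation. Each $\pi_t$ is at most $n\varepsilon/\theta$, and so is $\mathbb E\sum_t\pi_t$.

Second, project each successor value $u(h')$ onto $\Delta(s')$. If its gap $g$ is at most $\theta$, also raise coordinate 1 until the sum is $W(s')$.

The new table is within $\theta+o(1)$ of $B-b$. So supported actions have loss at most $3\theta+o(1)\le\delta$, and we have a $\delta$-move. Only successors with $g>\theta$ contribute to its cost $c_t$, and these successors trigger $\tau$. For $\nu=\min(\tau,N)$, this gives
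$$\mathbb E\sum_{t<\nu}c_t\le\mathbb E\big[g_\nu\mathbf 1_{g_\nu>\theta}\big]+o(1).\tag{12}$$

Now sum (10) up to $\nu$. Replacing the modified profiles by the actual ones adds an error of $O(\mathbb E\sum_t\pi_t)=o(1)$. Using (12), we obtain
$$\mathbb E\big[w_\nu+g_\nu+G(s_\nu)\big]\le w^*+\mathbb E\big[g_\nu\mathbf 1_{g_\nu>\theta}\big]+o(1).$$
Since $\mathbb Ew_\nu\ge w^*-o(1)$ and $g_\nu\ge-o(1)$, it follows that $\mathbb EG(s_\nu)=o(1)$. Thus $\Pr(s_\nu\notin T)=o(1)$.

By the choice of $s_0$, we now have $\mathbb EW(s_\nu)\le w^*+o(1)$. Hence $\mathbb Eg_\nu\le o(1)$, and so $\Pr(g_\nu>\theta)=o(1)$. These bounds are uniform in $N$, so
$$\Pr(\tau<\infty)=o(1).$$

Finally, sum (11) up to $\nu$. The terms in $\psi$ telescope, and the expected total cost is bounded by (12). The expected average welfare over $N$ rounds is therefore at most
$$w^*-\eta+o(1)+O(1/N).$$
Payments create no money, so the total payoff is at most $w^*-\eta+o(1)$. This contradicts the choice of the equilibria. ∎

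*Proof of Theorem 2.* The pair in Lemma 8 satisfies $E(s)\subseteq\Delta(s)$ by definition. Lemma 5 gives the reverse inclusion. Moreover, $u\in E(s)$ holds exactly when $u\in\Delta(s)$ for some stable pair.

Condition (S2) is an existential formula over the reals. Since $v^p_{\delta,\lambda}$ converges, (S1) is equivalent to the following statement. For every $p$ and every $\gamma\in(0,1)$, there are $\lambda\in(0,\gamma)$, a function $v\le L_p+\gamma$, and profiles $x(s)\in X_\delta(s)$ with
$$v(s)\ge\big[\lambda r_p+(1-\lambda)Qv\big](s,a_p,x_{-p}(s))\qquad\text{for all }s,a_p.$$

Membership in $E(s)$ is thus expressed by an $\exists\forall\exists$ formula of polynomial size with rational coefficients. The first-order theory of the reals with a fixed number of quantifier alternations is decidable in polynomial space [16]. Quantifier elimination computes the extrema $L_p(s)$ and $W(s)$ as real algebraic numbers. ∎

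## 5 Discussion

With unconditional pledges, $n+1$ numbers per state describe all subgame-perfect payoffs: exactly in turn-based games, and in the limit in concurrent games. In turn-based games, the reduction to zero-sum games that [1] obtains for a fixed number of players holds in this model for any number of players, with chance moves, and with a rational leader.

The model differs from [1] in both directions. It removes conditional commitment, but it lets every player pay and makes standing payments irrevocable. Our proofs also rely on unlimited budgets and on evaluating income in expectation. When the play is random, a balance may be unbounded along an equilibrium play.

On deterministic turn-based arenas this last issue does not arise. The inequalities in Lemma 3 then hold on every play, and balances stay bounded under compliance. We leave open the corresponding problems for prescribed budgets, and for exact equilibria in concurrent games.

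## Appendix: Proof of Lemma 4

We follow Mertens and Neyman [10]. Write $v_\lambda=v^p_{\delta,\lambda}$, and let $r_t$ be the reward of $p$ in round $t$. A bounded semi-algebraic function has a Puiseux expansion at $0$. Hence $\|dv_\lambda/d\lambda\|=O(\lambda^{\beta-1})$ for some $\beta>0$.

Assume $\gamma\le1$, and put $\eta=\gamma/4$. For a large constant $M$, let $m_0=M$ and
$$\lambda_t=\frac1{m_t\ln^2m_t},\qquad m_{t+1}=\max\{M,\ m_t+r_t-v_{\lambda_t}(s_{t+1})+3\eta\}.$$
Since $|m_{t+1}-m_t|\le2$, we can choose $M$ so large that
$$\|v_{\lambda_{t+1}}-v_{\lambda_t}\|\le\eta\lambda_t,\qquad \frac1{\ln m_t}-\frac1{\ln m_{t+1}}\ge\lambda_t(m_{t+1}-m_t-\eta).$$
We also choose it so that $Y_t=v_{\lambda_t}(s_t)-1/\ln m_t$ is always within $\eta$ of $v^p_\delta(s_t)$.

For (a), equation (7) lets $p$ choose an action with
$$\mathbb E_t\big[\lambda_tr_t+(1-\lambda_t)v_{\lambda_t}(s_{t+1})\big]\ge v_{\lambda_t}(s_t).$$
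These inequalities give $\mathbb E_t[Y_{t+1}-Y_t]\ge\eta\lambda_t$. So $Y$ is a bounded submartingale, and $\sum_t\lambda_t<\infty$ almost surely.

It follows that $m_t\to\infty$ and $v_{\lambda_t}(s_{t+1})\to Y_\infty$. The maximum in the update is eventually inactive, so summing the updates gives
$$\liminf_N\frac1N\sum_{t<N}r_t\ge Y_\infty-3\eta.$$
After any history ending in $s$, the expectation of the right side is at least $v^p_\delta(s)-\gamma$.

For (b), apply the same argument to $1-r_t$ and $1-v_\lambda$, choosing in each round a minimiser in (7). The required one-step inequality then holds for every action of $p$. ∎
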